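# On the Complexity of Distribution-Free Learning of Linear Classifiers with Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

For distribution-free learning of one-dimensional linear classifiers whose inputs are confined to $N$ known points, we prove that the optimal expected error from $m$ examples is $\frac{1-\Theta(1/\log^* N)}{m}$ for large $m$, whether or not the learner is proper. The smallest domain that supports a lower bound of $\frac{1-\epsilon}{m}$ therefore has size a tower of twos of height $\Theta(1/\epsilon)$. In every fixed dimension, we obtain a correction of the same order for axis-aligned rectangles on a grid, and for linear classifiers on the moment curve.

**Keywords:** Statistical learning theory, linear classifiers, finite precision, iterated logarithm.

## 1. Introduction

We study the following problem. A class $F$ of functions from a finite set $X$ to $\{-,+\}$ is known, while a target $f\in F$ and a distribution $D$ on $X$ are not. A learner sees $m$ independent draws from $D$, labeled by $f$, and produces a classifier. Its error is the probability, over all the randomness, that this classifier is wrong on one further draw. Write $\mathrm{opt}(F,m)$ for the least worst-case error of a *proper* learner, whose output must lie in $F$. Write $\mathrm{imp}(F,m)$ for the same quantity without that restriction.

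For halflines, error $\frac1{m+1}$ is achievable on any domain (Haussler et al., 1994). Long and Long (2020) proved that, on the real line, proper learners cannot do better than $\frac{1-o(1)}{m}$. From this they derived lower bounds of $\frac{d-o(1)}{m}$ for linear classifiers and $\frac{2d-o(1)}{m}$ for axis-aligned rectangles in $\mathbf R^d$.

Their adversary needs unlimited precision. It puts a heavy negative example at $1$, then squeezes positive examples between $1$ and the learner's likely decision boundary. On any fixed finite domain, a learner defeats this by putting its boundary immediately below $1$. This suggests a question: *how much precision does the lower bound really require?*

Let $H_N$ be the class of initial intervals of $[N]=\{1,\dots,N\}$. We show that
$$
\mathrm{opt}(H_N,m)=\frac{1}{m+1}\left(1-\Theta\!\left(\frac1{\min\{m,\log^*N\}}\right)\right),
$$
and likewise for $\mathrm{imp}$. So with $B$-bit inputs the leading constant is $1-\Theta(1/\log^* B)$. No construction whose domain size is bounded by a fixed number of exponentials in $1/\epsilon$ can prove a lower bound of $\frac{1-\epsilon}{m}$ for all $\epsilon>0$.

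The main work is the upper bound. On a finite domain the minimax theorem applies, so we may let Nature move first. Suppose that the learner's best reply has error $\frac{1-\eta}{m+1}$. We show that the boundary between the labels can then be slid across the sample, one example at a time, while disturbing the distribution of the data by only $\eta$ per step. Independence then implies that a guess which cannot see the examples near the boundary lands next to it with probability $O(\eta)$. On the other hand, we construct $O(\log^*N)$ such guesses, one of which must succeed during any slide of $O(\log^*N)$ steps. Hence $\eta=\Omega(1/\log^*N)$.

For fixed $d$, we deduce leading constants of $2d-\Theta(1/\log^*N)$ for rectangles on $[N]^d$, and $d-\Theta(1/\log^*N)$ for linear classifiers on $N$ points of the moment curve. For linear classifiers on the whole grid $[N]^d$ with $d\ge2$, we prove only the lower bound. Our learners come from the minimax theorem, and we make no claim about their running time.

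**Related work.** Helmbold and Long (2012) proved a lower bound of $\frac{1/\sqrt e-o(1)}{m}$ for improper learning of halflines. Li et al. (2001) obtained the constant $1$ for other classes of VC-dimension one. We know of no earlier analysis of how the constant for halflines depends on the size of the domain.

The closest question is that of Gravin et al. (2023), who asked how large a domain must be before numerical values stop helping in comparison-based online problems. The height of their towers is governed by the number of items. Ours is governed by $1/\epsilon$, however large $m$ is.

The function $\log^*N$ is familiar from *private* learning of halflines (Bun et al., 2015; Alon et al., 2019; Kaplan et al., 2020; Cohen et al., 2023). Our learners face no privacy constraint, but we borrow two ideas from that literature. Our lower bound uses Ramsey's theorem to make a learner nearly order-invariant, as in Alon et al. (2019) and, earlier, Moran et al. (1985). Our guesses repeatedly trim the ends of a sequence and shrink the domain logarithmically, as in Kaplan et al. (2020); such shrinking also underlies the algorithm of Cole and Vishkin (1986).

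## 2. Preliminaries and main results

Logarithms are base two, and $\log^*N$ is the number of logarithms needed to bring $N$ down to at most $1$. A learner is a randomized map from multisets of examples to classifiers.

A *cut* is a member of $\{\frac12,\frac32,\dots,N+\frac12\}$. The member of $H_N$ with cut $\theta$ labels $x$ positive exactly when $x<\theta$.

**Theorem 1** *There are absolute constants $c,C>0$ such that, for all $N\ge2$ and $m\ge1$, with $r=\min\{m,\log^*N\}$,*
$$
\frac{1-C/r}{m+1}\le \mathrm{imp}(H_N,m)\le \mathrm{opt}(H_N,m)\le\frac{1-c/r}{m+1}.
$$

Let $L_{d,N}$ be the class of linear classifiers in $\mathbf R^d$ restricted to $\{(t,t^2,\dots,t^d):t\in[N]\}$. In particular, $L_{1,N}$ is the class of all one-dimensional linear classifiers on $N$ points. Let $R_{d,N}$ be the class of axis-aligned rectangles, including the empty one, restricted to $[N]^d$.

**Theorem 2** *There are absolute constants $c,C>0$ such that the following holds. Let $(F,\kappa)$ be $(L_{d,N},d)$ or $(R_{d,N},2d)$. If $N\ge\max\{2,d^2\}$ and $m\ge C\kappa^2\log^*N$, then*
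$$
\frac{\kappa-C\kappa/\log^*N}{m}\le \mathrm{imp}(F,m)\le\mathrm{opt}(F,m)\le\frac{\kappa-c/\log^*N}{m}.
$$
*The lower bound, with $\kappa=d$, also holds for linear classifiers on $[N]^d$.*

The upper bounds are proved in Sections 3 and 4, and the lower bounds in Appendix A.

## 3. The $d=1$ case

Put $k=\log^*N$ and $n=m+1$. We will prove that, for all $m\ge0$,
$$
\mathrm{opt}(H_N,m)\le\frac1n\left(1-\max\left\{\frac1{n+1},\frac1{17000\,k}\right\}\right).\tag{1}
$$

There are finitely many deterministic proper learners. By the minimax theorem, it suffices to fix a finitely supported prior over pairs $(D,\theta)$, and to find a proper learner that meets (1) on average over this prior.

Draw $(D,\theta)$ from the prior, and then $n$ points from $D$. The *state* is the pair $(x,i)$, where $x=(x_1\le\dots\le x_n)$ lists the points and $i$ is the number of positive ones. Let $\mu$ be the distribution of the state. If $\mu(x,i)>0$ and $0<i<n$, then $x_i<x_{i+1}$.

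### 3.1 Sliding the boundary

The first lemma is a finite coupling argument in the style of Strassen (1965).

**Lemma 3** *There are a number $\eta\in[0,1]$, a proper learner with average error $(1-\eta)/n$, and a Markov chain on states that at each step either moves or stops, with the following properties.*

*(a) A move takes $(x,i)$ to some $(x',i+1)$, where $x'_{i+1}\ge x_{i+1}$ and all other coordinates are unchanged.*

*(b) Started from $\mu$, the chain stops at its first step with probability $\eta$. It moves to each state $\sigma$ with probability at most $\mu(\sigma)$.*

**Proof** Consider a training set $w_1\le\dots\le w_m$ in which exactly the first $t-1$ points are positive. With $w_0=0$ and $w_n=N+1$, we have $w_{t-1}<w_t$. For $z\in[N]\cap[w_{t-1},w_t]$, let $w^z$ be the result of inserting $z$ into $w$ at position $t$, and put
$$
\pi_+(z)=\mu(w^z,t),\qquad \pi_-(z)=\mu(w^z,t-1).
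$$
Set both to zero for other $z$. For a cut $\xi$, define
$$
e(\xi)=\sum_{z>\xi}\pi_+(z)+\sum_{z<\xi}\pi_-(z).
$$
Since $\pi_-(z)=0$ for $z\le w_{t-1}$ and $\pi_+(z)=0$ for $z\ge w_t$, some minimizer of $e$ lies in $(w_{t-1},w_t)$. The learner outputs such a minimizer, so it is consistent with its training set.

Given the state $(x,i)$, we may take the test point to occupy a uniformly random position $t\in[n]$. A consistent proper learner can err only if $t\in\{i,i+1\}$. Hence our learner's average error is $\frac1n\sum_{w,t}\min_\xi e(\xi)$. Define $\eta$ so that this equals $(1-\eta)/n$.

For each $(w,t)$, form a network on two copies of $[N]$. Join a source to $z$ in the first copy with capacity $\pi_-(z)$. Join $z'$ in the second copy to a sink with capacity $\pi_+(z')$. Join $z$ to $z'$ with infinite capacity whenever $z\le z'$.

Each $e(\xi)$ is the capacity of a set of edges separating source from sink. Conversely, take any separating set of finite capacity. Let $z_0$ be the least $z$ whose source edge it omits, or $N+1$ if there is none. The set must contain the sink edges of all $z'\ge z_0$, so its capacity is at least $e(z_0-\frac12)$. By the max-flow min-cut theorem, there is a flow $\gamma$ of value $\min_\xi e(\xi)$.

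Let the chain move from $(w^z,t-1)$ to $(w^{z'},t)$ with probability $\gamma(z,z')/\pi_-(z)$ when $\pi_-(z)>0$, and stop with all remaining probability. Each state occurs at most once in a first copy and at most once in a second copy. The flows have total value $1-\eta$, so (a) and (b) follow. ∎

Start the chain from $\mu$. By (b) and induction, for every $q$ and $\sigma$,
$$
\Pr(\text{the chain is at }\sigma\text{ after }q\text{ moves})\le\mu(\sigma),\qquad
\Pr(\text{it stops at step }q+1)\le\eta.\tag{2}
$$
It cannot make $n+1$ moves, so $\eta\ge1/(n+1)$. It remains to show that $\eta\ge1/(17000k)$.

The origin and the destination of the first move each have a sub-probability distribution of mass $1-\eta$ that is dominated by $\mu$. So, for sets of states $E$ and $E'$,
$$
\begin{aligned}
\mu(E)&\le\mu(E')+\eta&&\text{if every move from $E$ ends in $E'$},\\
\mu(E')&\le\mu(E)+\eta&&\text{if every move into $E'$ starts in $E$}.
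\end{aligned}\tag{3}
$$

### 3.2 Blind guesses rarely land near the boundary

A *blind rule* $g$ assigns a cut $g(x,j)$ to each sorted $x\in[N]^n$ and each $j$ with $6\le j\le n-6$, without depending on the twelve coordinates $x_{j-5},\dots,x_{j+6}$. For $|q|\le6$, let
$$
E_q=\{(x,j+q):\ 6\le j\le n-6,\ \ x_j<g(x,j)<x_{j+1}\},\qquad P_q=\mu(E_q).
$$

**Lemma 4** *Every blind rule satisfies $P_{-1}+P_1\le98\eta$.*

**Proof** For $-6\le q\le5$, a move from $(x,j+q)$ changes only $x_{j+q+1}$, so it leaves $g(x,j)$ unchanged. If $q\notin\{-1,0\}$, it also leaves $x_j$ and $x_{j+1}$ unchanged, and (3) gives
$$
|P_q-P_{q+1}|\le\eta.\tag{4}
$$
If $q=-1$, the move can only increase $x_j$, so every move into $E_0$ starts in $E_{-1}$. If $q=0$, it can only increase $x_{j+1}$, so every move from $E_0$ ends in $E_1$. Therefore
$$
P_0\le P_{-1}+\eta,\qquad P_0\le P_1+\eta.\tag{5}
$$

Independence gives an inequality in the other direction. Generate $x$ by applying the quantile function of $D$ to uniform order statistics $U_1<\dots<U_n$, and put $U_0=0$ and $U_{n+1}=1$. Write $\Phi(\xi)=D(\{z:z<\xi\})$. Almost surely, $x_t<\xi$ if and only if $U_t<\Phi(\xi)$.

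Fix $j$, write $\xi=g(x,j)$, and let $B_j$ be the event
$$
x_j<\xi<x_{j+1},\qquad \theta\ge\xi,\qquad i\le j+6.
$$
Condition on $D$, $\theta$, and all the $U_t$ except $U_{j+1},\dots,U_{j+6}$. This determines $\xi$, and every condition in $B_j$ except $\xi<x_{j+1}$. Given also $B_j$, the six remaining variables are the order statistics of six independent uniform draws from $(\Phi(\xi),U_{j+7})$. The number of them below $\Phi(\theta)$ is $i-j$, which is therefore binomial.

Removing the conditioning and summing over $j$, we get a finite measure $\nu$ on $[0,1]$ such that
$$
P_q^+:=\sum_j\Pr(B_j,\ i=j+q)=\binom6q\int p^q(1-p)^{6-q}\,d\nu(p),\qquad 0\le q\le6.
$$
For $q\ge1$ the condition $\theta\ge\xi$ is automatic, so $P_q^+=P_q$. Expanding a square gives
$$
\begin{aligned}
0&\le\int\big(4(1-p)^3-18p(1-p)^2+12p^2(1-p)-p^3\big)^2d\nu(p)\\
&=16P_0^+-24P_1+28P_2-22P_3+12P_4-4P_5+P_6.
\end{aligned}
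$$
Rearranging and using (4),
$$
\begin{aligned}
16P_0^+&\ge9P_1+15(P_1-P_2)-13(P_2-P_3)+9(P_3-P_4)-3(P_4-P_5)+(P_5-P_6)\\
&\ge9P_1-41\eta.
\end{aligned}
$$
The mirror-image argument, with $\theta<\xi$ and the variables $U_{j-5},\dots,U_j$, gives $16(P_0-P_0^+)\ge9P_{-1}-41\eta$. Adding the two inequalities and applying (5),
$$
9(P_{-1}+P_1)-82\eta\le16P_0\le8(P_{-1}+P_1)+16\eta.\qquad∎
$$

### 3.3 Some blind guess must succeed

The size of the domain enters through a deterministic guessing game. Let $T=12k+41$, and consider members of $[N]$ satisfying
$$
u_{-T}\le v_{-T}<u_{-T+1}\le v_{-T+1}<\dots<u_T\le v_T.\tag{6}
$$
For $|t|\le T-6$, a *guess for position $t$* is a function that computes a cut from $(v_s)_{s\le t-6}$ and $(u_s)_{s\ge t+7}$. It *succeeds* if this cut lies in $(u_t,u_{t+1})$.

**Lemma 5** *There is a list of $52k+117$ guesses, each for a specified position, such that at least one succeeds whenever (6) holds.*

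**Proof** Define *blocks* $I_b=(u_{6b},u_{6b+6})$. For $1\le j\le k$, define
$$
r_j=6+2(k-j),\qquad W_j=(v_{-6r_j-1},\,u_{6r_j+6}).
$$
Then $W_1\supset\dots\supset W_k$, and $I_b\subseteq W_j$ exactly when $|b|\le r_j$.

*Thinning the cuts.* We construct sets of cuts $S_0\supseteq\dots\supseteq S_k$, where $S_0$ consists of all cuts in $(1,N)$. For $\xi\in S_j$, let $\rho_j(\xi)$ be the exponent of the largest power of two dividing the rank of $\xi$ in $S_j$. Between any two members of $S_j$ with equal $\rho_j$, there is one with larger $\rho_j$.

To form $S_j$, start with $S_{j-1}\cap W_j$. Simultaneously discard every cut that has, on each side of it, a member of $S_{j-1}\cap W_j$ with larger $\rho_{j-1}$.

Of any three cuts in $S_{j-1}\cap W_j$ with equal $\rho_{j-1}$, the middle one is discarded. So $|S_j|\le2\log|S_{j-1}|+2$ when $S_{j-1}$ is nonempty. Since $2\log(2y+10)+2\le2\log y+10$ for $y\ge1$, induction gives $|S_j|\le2\log^{(j)}N+10$, where $\log^{(j)}$ is the $j$-fold logarithm. In particular, $|S_k|\le12$.

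*Finding a valley.* The window $W_k$ contains $13$ blocks. Hence there is a least $j\ge1$ such that some block inside $W_j$ misses $S_j$. Every block inside $W_j$ meets $S_{j-1}$. Among the blocks inside $W_j$ that miss $S_j$, choose $I_a$ to minimize
$$
h=\max\{\rho_{j-1}(\xi):\xi\in I_a\cap S_{j-1}\}.
$$

We claim that each of $I_{a-1}$ and $I_{a+1}$ contains a member of $S_{j-1}$ with $\rho_{j-1}>h$. The cut attaining $h$ was discarded, so $S_{j-1}\cap W_j$ has members with $\rho_{j-1}>h$ on both sides of $I_a$. Suppose that $I_{a-1}$ contains no member of $S_{j-1}$ with $\rho_{j-1}>h$. Then $I_{a-1}$ lies between those two members, so it is inside $W_j$ and misses $S_j$. By the choice of $a$, it contains a cut with $\rho_{j-1}=h$. Between this cut and the one attaining $h$ in $I_a$, there is a cut with larger $\rho_{j-1}$. That cut lies in $I_{a-1}\cup I_a$, a contradiction. The same argument applies to $I_{a+1}$.

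*The guesses.* The guesses cannot refer to $j$ or $a$, so we define thirteen for every $b$ with $|b|\le r_1$. Let $J(b)$ be the number of $l\in[k]$ with $r_l\ge|b|+2$. The *$b$-height* of $\xi\in S_0$ is the pair $(l,\rho_l(\xi))$, where $l$ is the largest index at most $J(b)$ with $\xi\in S_l$. Heights are compared lexicographically.

Let $\alpha$ be the greatest $b$-height in $(v_{6b-7},v_{6b})$, and let $\beta$ be the greatest $b$-height in $I_{b+1}$.

- For each position $t\in\{6b+6,\dots,6b+11\}$, guess the first cut $\xi^+$ to the right of $v_{6b}$ whose $b$-height is at least $\alpha$.
- For each position $t\in\{6b-7,\dots,6b-1\}$, guess the first cut $\xi^-$ to the left of $u_{6b+6}$ whose $b$-height is at least $\beta$.

If the required cut does not exist, guess $\frac12$.

These guesses use only permitted information. The $b$-heights depend only on the endpoints of $W_1,\dots,W_{J(b)}$. These endpoints have the form $v_s$ with $s\le6b-13$ or $u_s$ with $s\ge6b+18$, so they are visible from all thirteen positions. Beyond this, $\xi^+$ uses only $v_{6b-7}$ and $v_{6b}$, while $\xi^-$ uses only $u_{6b+6}$ and $u_{6b+12}$. There are $13(2r_1+1)=52k+117$ guesses, and their positions satisfy $|t|\le6r_1+11=T-6$.

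*One guess succeeds.* Take $b=a$. Since $|a|\le r_j$, we have $J(a)\ge j-1$. Every cut in $I_a$ has $a$-height at most $(j-1,h)$. By the claim, both neighboring blocks contain a cut of greater $a$-height. As $I_{a-1}\subseteq(v_{6a-7},v_{6a})$, both $\alpha$ and $\beta$ exceed every height in $I_a$.

If $\alpha\le\beta$, then $\xi^+$ exists and lies in $I_{a+1}$. If $\alpha>\beta$, then $\xi^-$ exists and lies in $(v_{6a-7},u_{6a})\subseteq(u_{6a-7},u_{6a})$. Either way, a guess succeeds. ∎

### 3.4 Completing the proof

Run the chain from $(x,i)\sim\mu$. By (2), it makes at least $2T+1$ moves with probability at least $1-(2T+1)\eta$. When it does, for $|t|\le T$, let $u_t$ and $v_t$ be the values of coordinate $i+T+1+t$ before and after these moves.

Lemma 3(a) gives $u_t\le v_t$. Just after this coordinate is updated, the state has positive $\mu$-probability and its last positive point is $v_t$. For $t<T$, its first negative point is $u_{t+1}$. Thus $v_t<u_{t+1}$, and (6) holds.

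A guess for position $t$ defines a blind rule. To compute $g(x,j)$, evaluate the guess with $x_{j-t+s}$ in place of $v_s$ for $s\le t-6$, and in place of $u_s$ for $s\ge t+7$. Return $\frac12$ if an index is out of range or the guess is undefined on these values.

After $T+t$ moves of the run above, the state is $(x',j-1)$ with $j=i+T+1+t$, and $6\le j\le n-6$. Here $x'_{j-t+s}$ equals $v_s$ for $s<t$, and $u_s$ for $s\ge t$. So if the guess succeeds, this state belongs to the set $E_{-1}$ of the corresponding blind rule. By (2) and Lemma 4, this has probability at most $98\eta$.

Lemma 5 and a union bound now give
$$
1\le(2T+1)\eta+98(52k+117)\eta=(5120k+11549)\eta\le17000\,k\eta.
$$
This proves (1), and with it the upper bound of Theorem 1.

## 4. The $d>1$ case

We now prove the upper bound of Theorem 2. The argument also covers $d=1$. The learner fixes $\kappa-1$ parameters using extreme examples, and learns the last one using (1).

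Suppose there are $m'$ training examples. Attach an independent uniform tag to each example, including the test example, to break ties. The learner makes $\kappa-1$ successive *picks*. At each step, the earlier picks determine which examples are eligible and how they are ordered. The first eligible training example, if there is one, is picked.

Let $G$ be the set of tagged examples whose addition to the training set would change no pick. This set depends only on the picks, and it has two properties.

- A test example outside $G$ would be picked if it were added. By symmetry, this has probability at most $(\kappa-1)/(m'+1)$.
- Given the picks, the only constraint on the other training examples is that each lies in $G$. They are therefore independent draws from the tagged distribution conditioned on $G$, and there are at least $m'-\kappa+1$ of them.

Suppose that, given the picks, learning on $G$ reduces to learning $H_{N+1}$. Then (1) bounds the error by
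$$
\frac{\kappa-1}{m'+1}+\frac{1-\epsilon}{m'-\kappa+2}\le\frac{\kappa-\epsilon}{m'-\kappa+2},
\qquad \epsilon=\frac1{17000\log^*(N+1)}.
$$
For $m'\ge m-1$ and $m\ge2\kappa^2/\epsilon$, this is at most $(\kappa-\epsilon/2)/m$, as required. It remains to give the two reductions.

**Rectangles.** Among the positive examples, pick the minimizer of the first coordinate, and the minimizer and maximizer of each other coordinate. If there are no positive examples, output the empty rectangle, which is correct on $G$.

Otherwise, let $V$ be the region defined by these $2d-1$ bounds. Within $V$, the target is an initial interval in the first coordinate. Every example of $G$ outside $V$ is negative. Map examples in $V$ to their first coordinates, and the others to $(N+1,-)$. Learn a cut $\hat\theta$ from the unpicked examples, and output the part of $V$ with first coordinate below $\hat\theta$. A mistake on $G$ is then a mistake of the one-dimensional learner.

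**Linear classifiers on the moment curve.** The class $L_{d,N}$ consists of the sign sequences $\sigma_1,\dots,\sigma_N$ with at most $d$ sign changes. The number of changes in $\sigma_1,\dots,\sigma_N,(-1)^d\sigma_1$ has the parity of $d$. So deleting either end of this longer sequence does not affect whether it has at most $d$ changes. Hence the class is invariant under
$$
(\sigma_1,\dots,\sigma_N)\mapsto(\sigma_2,\dots,\sigma_N,(-1)^d\sigma_1),
$$
as well as under negation. Set aside one random training example, and use these symmetries to turn it into $(1,+)$. We are left with $m'=m-1$ examples and a target with $f(1)=+$.

Put $z_0=1$. For $l=1,\dots,d-1$, pick the leftmost example $z_l$ that lies to the right of $z_{l-1}$ and has the opposite label. If some step finds none, stop picking. Output the sequence that starts with $+$ and changes sign exactly at the picks, which is correct on $G$.

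Otherwise, that sequence is correct on the part of $G$ up to $z_{d-1}$, and the target has at most one further change. Map the examples up to $z_{d-1}$ to $(1,+)$. Keep the positions of the others, relabeling them $+$ when their label agrees with that of $z_{d-1}$ and $-$ otherwise. Learn a cut $\hat\theta$ from the unpicked examples, and place the last change at $\max\{\hat\theta,z_{d-1}+\frac12\}$. Again, a mistake on $G$ is a mistake of the one-dimensional learner.

## Appendix A. Lower bound proof

Let $H_M^\kappa$ be the following class. Its domain consists of a point $0$ and $\kappa$ disjoint copies of $[M]$. Its members label $0$ positive and choose an initial interval in each copy.

**Lemma 6** *There is an absolute constant $C$ such that, for $M\ge2$ and $r=\min\{(m+1)/\kappa,\ \log^*M\}$,*
$$
\mathrm{imp}(H_M^\kappa,m)\ge\frac{\kappa(1-C/r)}{m+1}.
$$

We use the theorem of Erdős and Rado (1952), in the form stated by Alon et al. (2019). Let $\mathrm{twr}_1(y)=y$ and $\mathrm{twr}_{j+1}(y)=2^{\mathrm{twr}_j(y)}$. If $s>K\ge2$, $\chi\ge2$ and $M\ge\mathrm{twr}_K(3s\chi\log\chi)$, then every $\chi$-coloring of the $K$-subsets of $[M]$ has a set of size $s$ whose $K$-subsets all have the same color.

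**Proof** Put $n=m+1$, $K=\lfloor r/2\rfloor$ and $\tau=K/(2n)$. By choosing $C$ large, we may assume that $K$ is large.

First consider a game on one copy. Nature chooses a cut and a set $Z\subseteq[M]$ of size $K^3$. It spreads mass $\tau$ uniformly over $Z$ and puts the rest on $0$. Only mistakes in $[M]$ count.

Fix any randomized learner. For $1\le t\le q\le K$ and $z_1<\dots<z_q$, let $p_{q,t}(z_1,\dots,z_q)$ be the probability that it labels $z_t$ positive on the following training set: positives $z_1,\dots,z_{t-1}$, negatives $z_{t+1},\dots,z_q$, and $n-q$ copies of $(0,+)$.

Divide $[0,1]$ into $K$ equal intervals. Color each $K$-set $z_1<\dots<z_K$ by recording the interval that contains each $p_{q,t}(z_1,\dots,z_q)$. This uses at most $\chi=K^{K^2}$ colors. With $s=K^3+K$, the tower in the Erdős–Rado theorem has $\log^*$ equal to $K+O(\log^*K)<\log^*M$. So there is a homogeneous set of size $s$. Let $Z$ consist of its $K^3$ smallest elements. Each $p_{q,t}$ varies by at most $1/K$ over tuples from $Z$.

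Choose the target uniformly among the $|Z|+1$ initial intervals of $Z$. Let $Q$ be the number of the $n$ draws that fall in $Z$. Condition on $Q=q\le K$, and on these $q$ draws being distinct. They form a uniform $q$-subset of $Z$, whose $q+1$ gaps have exchangeable sizes. Hence the number $i$ of positives among them is uniform on $\{0,\dots,q\}$. The test point is a uniformly random one of the $n$ draws, so $n$ times the conditional error is at least
$$
\frac1{q+1}\sum_{t=1}^q\Big(\mathbf E[1-p_{q,t}\mid i=t]+\mathbf E[p_{q,t}\mid i=t-1]\Big)\ge\Big(1-\frac1K\Big)\frac q{q+1}.
$$

We have $\mathbf E\frac1{Q+1}\le\frac1{(n+1)\tau}\le\frac2K$. Chebyshev's inequality gives $\Pr(Q>K)\le\frac2K$. Given $Q\le K$, a repeated point of $Z$ has probability at most $\frac1K$. So the error is at least $(1-6/K)/n$. The game is finite, so by the minimax theorem a single prior forces this error on every learner.

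Now draw from this prior independently in each of the $\kappa$ copies, and give $0$ the remaining mass $1-\kappa\tau\ge0$. Any learner for this problem yields a learner for the game on any one copy. It draws the other copies' sets and targets itself, and replaces each example $(0,+)$ by a draw conditioned to lie outside the given copy. Thus each copy contributes at least $(1-6/K)/n$ to the error. ∎

Lemma 6 transfers to any class that contains $H_M^\kappa$ on a subset of its domain, possibly after flipping the labels of a fixed set of points. We use four embeddings, the last two of which follow Haussler et al. (1994).

- The class $H_N$ contains $H^1_{N-1}$, with the point $1$ in the role of $0$.
- The class $L_{d,N}$ contains $H^d_M$ for $M=\lfloor(N-1)/d\rfloor$. Use the point $1$ followed by $d$ consecutive runs of $M$ points, flip the labels in the even runs, and take a polynomial with a root at each run's cut.
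- The class $R_{d,N}$ contains $H^{2d}_M$ for $M=\lfloor(N-1)/2\rfloor$. Use a central grid point and the $2d$ axis-parallel rays from it.
- Linear classifiers on $\{0,\dots,N-1\}^d$ contain $H^d_{N-1}$. Use the origin, the coordinate axes, and the halfspaces $\sum_l x_l/\theta_l\le1$.

In each case $M\ge\log N$ once $N$ exceeds an absolute constant, using $N\ge d^2$ in the second case. Then $\log^*M\ge\log^*N-1$, and Lemma 6 gives the lower bounds of Theorems 1 and 2. For smaller $N$, these bounds are trivial when $C$ is large enough.
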